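\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbb{E}_x}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Analysis of Hierarchical Spectral Methods\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabanelli, Dandi, Pesce and Krzakala showed that, for a compositional target with Gaussian inputs, a label-weighted Hermite moment matrix projected on the first-layer weights is close to a multiple of the second-layer weights. Their proof passes through a multivariate central limit theorem for the hidden layer. We give a short direct proof at full strength. The signal is identified by three uses of one integration-by-parts identity, whose error term is controlled by the probability that two random $k$-tuples share a coordinate. The proof needs no central limit theorem, tensor contractions, truncation or matrix Bernstein inequality, and it gives a smaller sampling error. One standard matrix moment inequality then yields their second-layer theorem as well.
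\end{abstract}

\section{Introduction}

Several analyses of the advantage of depth rest on one phenomenon: when the label depends on the input through hidden polynomial features, its low-degree moments reveal those features \citep{NDL,WNL,FWNL}. \citet{TDPK} established a result of this kind for a hidden layer whose width grows with the input dimension. Their main theorem says that a spectral estimator, viewed in the coordinates of the hidden layer, approximates the weight matrix of the next layer.

Their proof first shows that the whole hidden layer is nearly Gaussian in Wasserstein distance. It transfers the relevant moment to the Gaussian model by truncation, and then evaluates it there with a second normal approximation, this time in total variation. Yet the conclusion concerns a single expectation, which suggests a first question:
\begin{center}
\textit{\textbf{Q1:} Can this expectation be computed without replacing the hidden layer by a Gaussian vector?}
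\end{center}
The sampling error is then bounded by truncated matrix concentration in the full space of Hermite features, although the theorem involves only a small projection of that space. Hence a second question:
\begin{center}
\textit{\textbf{Q2:} Is it enough to bound the sampling error one entry at a time?}
\end{center}
In this work, we answer both questions positively.

\section{Settings, Main Results, and Related Work}

\paragraph{Data and Target Functions.}
We use the model of \citet{TDPK}, writing $m,A,B,u,Q,g$ for their $d_1,A^{(1)},A^{(2)},\mathbf h^{(1)},h^{(2)},g^\star$. Let
\[
H_k(x)=\frac{(-1)^k}{\sqrt{k!}}\,e^{|x|^2/2}\,\nabla^{\otimes k}e^{-|x|^2/2}
\]
be the normalized Hermite tensor, so that $H_2(z)=(zz^\top-I)/\sqrt2$. The \emph{teacher} consists of symmetric order-$k$ tensors $A_1,\dots,A_m$ on $\R^d$ and a symmetric matrix $B\in\R^{m\times m}$. An input $x\sim\mathcal N(0,I_d)$ receives its label $y$ through
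\begin{equation}
u_i=\langle A_i,H_k(x)\rangle,\qquad
Q=\langle B,H_2(u)\rangle=\frac{u^\top Bu-\Tr B}{\sqrt2},\qquad y=g(Q).
\end{equation}
Given the teacher, the samples $(x_\mu,u_\mu,y_\mu)_{\mu\le n}$ are independent copies of $(x,u,y)$.

We flatten symmetric tensors isometrically. Then $H_k(x)$ becomes a vector $\phi(x)$ of length $\binom{d+k-1}{k}$, the $A_i$ become the rows of a matrix $A$, and $u=A\phi(x)$. The results do not depend on the isometry chosen.

\paragraph{Notation.}
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. The expectation $\Ex$ is over $x$ with the teacher fixed, while $\E$ is over everything. ``With high probability, $X=\tilde O(a)$'' means that there is a constant $C$ such that, for every $L>0$ and all large $d$, we have $|X|\le C_L(\log d)^Ca$ with probability at least $1-d^{-L}$. With $z\sim\mathcal N(0,1)$, put
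\[
\nu_1=\E[zg(z)],\qquad M=\Ex[g(Q)H_2(u)],\qquad G=AA^\top=\Ex[uu^\top].
\]

\paragraph{Expected signal: heuristic.}
If $u$ were standard Gaussian, integration by parts would give $M=B\,\Ex[g'(Q)uu^\top]$. Since $Q$ is nearly normal and depends little on any one direction of $u$, one expects that $g'(Q)$ can be replaced by $\E g'(z)=\nu_1$. Our proof makes this replacement by integrating by parts again, and carries out both steps on the true features.

\subsection*{Summary of Main Results}
\begin{itemize}
\item \textbf{A short proof of the main theorem:} Theorem~\ref{thm:1} contains Theorem~3.1 of \citet{TDPK}. Its outside inputs are three textbook facts: Gaussian hypercontractivity, the norm of a Wigner matrix, and Khintchine's inequality.
\item \textbf{A direct computation of the signal:} Lemma~\ref{lem:signal} shows that $M$ is close to $\nu_1B$ for every Lipschitz readout, with no Gaussian comparison model.
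\item \textbf{The second layer:} The same lemma and a matrix moment inequality give their Theorem~3.2.
\end{itemize}

\subsection{Further Related Work}

\paragraph{Hierarchical and compositional models.}
The model, the estimators and the statements reproved here are due to \citet{TDPK}, whose proof is the only earlier one we know. Approximate Stein lemmas, which say that a low-degree projection of $g\circ p$ is nearly proportional to the polynomial $p$, appear in \citet{NDL} and \citet{WNL}; \citet{FWNL} treat several hidden features. \citet{WZ} analyze the same estimator for a different teacher, with a diagonal power-law second layer, and study the recovery of individual features.

\paragraph{Stein's method on Wiener chaos.}
Our tools are classical. We use the differential equation of \citet{Stein}, which \citet{NP} combined with integration by parts on Wiener chaos. The matrix $\Gamma$ below underlies the multivariate bounds of \citet{NPR}, and Lemma~\ref{lem:ibp} is an instance of the Stein kernel identity for eigenfunctions \citep[Proposition~5.1]{LNP}. Working with the eigenfunction equation in place of product formulas follows \citet{Ledoux}.

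\citet{TDPK} also estimate $\Gamma$, through contractions, as the input to their Wasserstein bound. They also integrate by parts once in their Gaussian model, which is the analogue of our Step~1. Our contribution is the choice of test functions that closes the computation on the true features, together with the collision argument for $\Gamma$.

\section{Hierarchical Spectral Methods}

\paragraph{The first-layer moment.}
The first-layer estimator is
\begin{equation}
\widehat C=\frac1n\sum_{\mu=1}^n y_\mu H_2(\phi(x_\mu)).
\end{equation}
We work under the hypotheses of \citet{TDPK}, except that their condition $\nu_1\ne0$ is not needed for the bounds.

\begin{assumption}\label{ass:1}
The tensors $A_1,\dots,A_m$, the matrix $B$ and the inputs are mutually independent. Up to symmetry, each $A_i$ has independent $\mathcal N(0,d^{-k})$ entries and $B$ has independent $\mathcal N(0,m^{-2})$ entries.
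\end{assumption}

\begin{assumption}\label{ass:2}
The readout $g:\R\to\R$ is Lipschitz.
\end{assumption}

\begin{theorem}\label{thm:1}
Fix $k\ge1$ and $0<\varepsilon<1/3$, and let $m\asymp d^\varepsilon$ and $n\ge1$. Under Assumptions~\ref{ass:1}--\ref{ass:2}, with high probability over the teacher and the samples,
\begin{equation}\label{eq:main}
\sqrt m\,\big\|A\widehat CA^\top-\nu_1B\big\|_2
=\tilde O\Big(\sqrt{\frac{m^3}{n}}\Big)+\tilde O\Big(\frac{m^{3/2}}{\sqrt d}\Big)+\tilde O\Big(\frac1{\sqrt m}\Big).
\end{equation}
\end{theorem}

\begin{remark}[\textbf{The original statement}]
Theorem~3.1 of \citet{TDPK} is \eqref{eq:main} with first term $\tilde O(\sqrt{d^km/n})$, for polynomially growing $n\gtrsim d^k$. It follows from Theorem~\ref{thm:1} because $m^2\le d\le d^k$ for large $d$.
\end{remark}

\paragraph{The second-layer moment.}
The idealized second-layer estimator is built from the true hidden features:
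\begin{equation}
\widetilde C=\frac1n\sum_{\mu=1}^n y_\mu H_2(u_\mu).
\end{equation}

\begin{theorem}\label{thm:2}
In the setting of Theorem~\ref{thm:1}, suppose that $m\lesssim n\le d^{O(1)}$. Then, with high probability,
\begin{equation}
\sqrt m\,\big\|\widetilde C-\nu_1B\big\|_2
=\tilde O\Big(\sqrt{\frac{m^2}{n}}\Big)+\tilde O\Big(\frac{m^{3/2}}{\sqrt d}\Big)+\tilde O\Big(\frac1{\sqrt m}\Big).
\end{equation}
\end{theorem}

Appendix~\ref{app} contains complete proofs of both theorems and of the lemmas below.

\section{Integration by Parts}

\paragraph{An exact identity.}
Define the $m\times m$ matrix $\Gamma=\Gamma(x)$ by
\[
\Gamma_{ij}=\tfrac1k\,\nabla_xu_i\cdot\nabla_xu_j .
\]
The hidden layer obeys the Gaussian integration-by-parts rule, up to a term linear in $\Gamma-I$.

\begin{lemma}[Integration by parts]\label{lem:ibp}
Fix the teacher. Let $S\in\R^{m\times m}$ be symmetric, and let $\Psi\in C^1(\R^m)$ and its gradient have polynomial growth. With $\Psi$ and $\nabla\Psi$ evaluated at $u$,
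\begin{equation}\label{eq:ibp}
\Ex\big[(u^\top Su-\Tr S)\,\Psi\big]
=\Ex\big[Su\cdot\nabla\Psi\big]+\Ex\big\langle\Gamma-I,\ \Psi S+Su\,(\nabla\Psi)^\top\big\rangle .
\end{equation}
Moreover, $\Ex\Gamma=G$.
\end{lemma}

The last term is small because two Hermite monomials chosen at random rarely share a variable.

\begin{lemma}[Collision bound]\label{lem:coll}
Under Assumption~\ref{ass:1}, $\E(\Gamma_{ij}-\delta_{ij})^2\le C_k/d$ for all $i,j$, where $C_k$ depends only on $k$.
\end{lemma}

\paragraph{The signal.}
Applying \eqref{eq:ibp} with $S=vv^\top$, $S=B$ and $S=B^2$, for a suitable unit vector $v$, gives the following.

\begin{lemma}[Latent second moment]\label{lem:signal}
In the setting of Theorem~\ref{thm:1}, with high probability,
\[
\|M-\nu_1B\|_2=\tilde O\Big(\frac m{\sqrt d}+\frac1m\Big).
\]
\end{lemma}

\section{Discussion and Limitations}

The table shows what becomes of each part of the original proof of the main theorem. Lemma numbers on the left refer to \citet{TDPK}.

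\begin{center}\small
\begin{tabular}{ll}
\toprule
Original proof & This proof\\
\midrule
Multivariate Wasserstein bound, truncated comparison (A.1, A.6) & not needed\\
Product formula, contractions, net bound for $G$ (A.1--A.3) & one variance computation\\
Size biasing, fourth moment theorem in total variation (4.2) & three uses of \eqref{eq:ibp}\\
Tail bound, teacher event (A.4, A.5), truncated matrix Bernstein & scalar moment bounds\\
\bottomrule
\end{tabular}
\end{center}

The original route also yields a joint central limit theorem for the hidden layer, which ours does not. We keep the range $\varepsilon<1/3$, and we do not address the conjecture of \citet[Remark~3.1]{TDPK} on the eigenvectors of $\widehat C$. In particular, the smaller sampling term in \eqref{eq:main} reflects the projection on the true weights. It does not mean that $A$ can be learned from fewer samples.

\begin{thebibliography}{99}\small

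\bibitem[Chen et~al.(2012)]{CGT}
R.~Y. Chen, A.~Gittens and J.~A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference}, 1(1), 2012. arXiv:1109.1637.

\bibitem[Erd\H{o}s et~al.(2013)]{EKY}
L.~Erd\H{o}s, A.~Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. \emph{Annales Henri Poincar\'e}, 14, 2013.

\bibitem[Fu et~al.(2025)]{FWNL}
H.~Fu, Z.~Wang, E.~Nichani and J.~D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. \emph{ICLR}, 2025. arXiv:2411.17201.

\bibitem[Janson(1997)]{Janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Ledoux(2012)]{Ledoux}
M.~Ledoux. Chaos of a Markov operator and the fourth moment condition. \emph{Annals of Probability}, 40, 2012. arXiv:1210.7587.

\bibitem[Ledoux et~al.(2015)]{LNP}
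M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geometric and Functional Analysis}, 25, 2015. arXiv:1403.5855.

\bibitem[Nichani et~al.(2023)]{NDL}
E.~Nichani, A.~Damian and J.~D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. \emph{NeurIPS}, 2023.

\bibitem[Nourdin and Peccati(2009)]{NP}
I.~Nourdin and G.~Peccati. Stein's method on Wiener chaos. \emph{Probability Theory and Related Fields}, 145:75--118, 2009.

\bibitem[Nourdin et~al.(2010)]{NPR}
I.~Nourdin, G.~Peccati and A.~R\'eveillac. Multivariate normal approximation using Stein's method and Malliavin calculus. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 46:45--58, 2010.

\bibitem[Stein(1972)]{Stein}
C.~Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium}, vol.~2, 1972.

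\bibitem[Tabanelli et~al.(2026)]{TDPK}
H.~Tabanelli, Y.~Dandi, L.~Pesce and F.~Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867, 2026.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\bibitem[Wang et~al.(2023)]{WNL}
Z.~Wang, E.~Nichani and J.~D. Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774, 2023.

\bibitem[Wortsman-Zurich et~al.(2026)]{WZ}
A.~Wortsman-Zurich, H.~Tabanelli, Y.~Dandi, F.~Krzakala and B.~Loureiro. Scaling laws from sequential feature recovery: a solvable hierarchical model. arXiv:2605.14567, 2026.

\end{thebibliography}

\appendix
\section{Derivation of theoretical claims}\label{app}

Throughout, $d$ is large enough that $3\le m\le\sqrt d$.

\subsection{The identity and its error term}

We flatten in the following basis. For a multi-index $\alpha\in\mathbb Z_{\ge0}^d$ of total degree $k$, a symmetric tensor has $k!/\alpha!$ equal entries whose indices occur with multiplicities $\alpha$. Its coordinate $\alpha$ is their common value times $\sqrt{k!/\alpha!}$. Then $\phi_\alpha(x)=\prod_a\mathrm{he}_{\alpha_a}(x_a)$, where the $\mathrm{he}_j$ are the orthonormal Hermite polynomials. The entries of $A$ are independent, with
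\[
A_{i\alpha}\sim\mathcal N(0,\lambda_\alpha),\qquad \lambda_\alpha=\frac{k!}{\alpha!\,d^k}.
\]
Note that $\lambda$ is the law of the multiplicities of $k$ independent uniform draws from $\{1,\dots,d\}$.

\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Hermite's equation gives $\sum_a(x_a\partial_a-\partial_a^2)u_i=ku_i$. Gaussian integration by parts in $x$ therefore yields
\begin{equation}\label{eq:eig}
\Ex[u_i\,\psi]=\tfrac1k\,\Ex[\nabla_xu_i\cdot\nabla_x\psi]
\end{equation}
whenever $\psi\in C^1(\R^d)$ and its gradient have polynomial growth. Taking $\psi=u_j$ gives $G=\Ex\Gamma$. Taking $\psi=(Su)_i\Psi(u)$, using the chain rule and summing over $i$ gives
\[
\Ex[u^\top Su\,\Psi]=\Ex\sum_{i,j}\Gamma_{ij}\big(S_{ij}\Psi+(Su)_i\,\partial_j\Psi\big).
\]
Now write $\Gamma=I+(\Gamma-I)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coll}]
Let $K_{\alpha\beta}=\frac1k\nabla\phi_\alpha\cdot\nabla\phi_\beta$, so that $\Gamma=AKA^\top$. Identity \eqref{eq:eig} also holds with $\phi_\alpha$ in place of $u_i$, so $\E K_{\alpha\alpha}=\E\phi_\alpha^2=1$. Given $x$, the entry $\Gamma_{ij}$ is a quadratic form in independent Gaussians, with mean $\delta_{ij}\sum_\alpha\lambda_\alpha K_{\alpha\alpha}$ and variance $(1+\delta_{ij})\sum_{\alpha,\beta}\lambda_\alpha\lambda_\beta K_{\alpha\beta}^2$. Hence $\E\Gamma_{ij}=\delta_{ij}$, and the law of total variance gives
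\[
\E(\Gamma_{ij}-\delta_{ij})^2=\sum_{\alpha,\beta}\lambda_\alpha\lambda_\beta
\Big[(1+\delta_{ij})\,\E K_{\alpha\beta}^2+\delta_{ij}\operatorname{Cov}(K_{\alpha\alpha},K_{\beta\beta})\Big].
\]
Up to relabelling coordinates, the number of pairs $(\alpha,\beta)$ is bounded in terms of $k$, so the bracket is too. If $\alpha$ and $\beta$ have disjoint supports, the bracket vanishes: $K_{\alpha\beta}=0$, and $K_{\alpha\alpha}$ is independent of $K_{\beta\beta}$. Finally, two independent uniform $k$-tuples share a coordinate with probability at most $k^2/d$.
\end{proof}

\subsection{Moment bounds}

We use a moment version of the stochastic domination notation of \citet{EKY}. For a random variable $X$ and a deterministic $a>0$, write
\[
X\prec a\qquad\text{if}\qquad \|X\|_{L^p}:=(\E|X|^p)^{1/p}\le p^Ca\quad\text{for all }p\ge\log d,
\]
with $C$ independent of $d$ and $p$. Markov's inequality at $p=\log d$ gives $\mathbb P\{|X|>e^L(\log d)^Ca\}\le d^{-L}$. So $X\prec a$ implies that $X=\tilde O(a)$ with high probability.

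By the Minkowski, H\"older and Jensen inequalities, such bounds can be added, multiplied and passed through $\Ex$. By Minkowski in $L^{p/2}$, a vector with $N$ entries, each $\prec a$ with the same $C$, has Euclidean norm $\prec\sqrt N\,a$.

Gaussian hypercontractivity \citep[Chapter~5]{Janson} states that a polynomial $X$ of degree at most $r$ in Gaussian variables satisfies
\begin{equation}\label{eq:hyper}
\|X\|_{L^p}\le(p-1)^{r/2}\|X\|_{L^2},\qquad p\ge2.
\end{equation}
For a polynomial of bounded degree in $(A,B,x)$, the bound $\E X^2=O(a^2)$ thus implies $X\prec a$.

\begin{lemma}\label{lem:size}
We have
\begin{gather*}
\|\Gamma-I\|_F\prec \frac m{\sqrt d},\qquad \|G-I\|_F\prec \frac m{\sqrt d},\qquad
\|B\|_2\prec \frac1{\sqrt m},\qquad \|B\|_F^2-1\prec \frac1m,\\
u_i\prec1,\qquad |u|\prec\sqrt m,\qquad g(Q)\prec1 .
\end{gather*}
If $v$ is a unit vector that is a measurable function of the teacher, then
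\begin{equation}\label{eq:w}
w_j:=v^\top B^ju\prec m^{-j/2},\qquad j=0,1,2.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coll} and \eqref{eq:hyper}, each of the $m^2$ entries of $\Gamma-I$ is $\prec d^{-1/2}$. The same then holds for $G-I=\Ex[\Gamma-I]$.

The bound on $\|B\|_2$ follows from the Wigner estimate $\mathbb P\{\|mB\|_2>C(\sqrt m+t)\}\le4e^{-t^2}$, valid for all $t>0$ with an absolute constant $C$ \citep[Corollary~4.4.8]{Ver}. The polynomial $\|B\|_F^2$ has mean $1$ and variance at most $4/m^2$.

Next, $\E u_i^2=\sum_\alpha\lambda_\alpha=1$, so \eqref{eq:hyper} gives $u_i\prec1$, $|u|\prec\sqrt m$ and $\E u_i^4=O(1)$. Averaging over $B$ first gives $\E Q^2\le2m^{-2}\,\E\|H_2(u)\|_F^2=O(1)$. Thus $Q\prec1$, and $g(Q)\prec1$ since $g$ is Lipschitz.

Finally, with the teacher fixed, $w_j$ is a polynomial of degree at most $k$ in $x$, and
\[
\Ex w_j^2=v^\top B^jGB^jv\le\|G\|_2\|B\|_2^{2j}\prec m^{-j}.
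\]
By \eqref{eq:hyper} in $x$ alone, $\Ex|w_j|^p\le p^{kp/2}(\Ex w_j^2)^{p/2}$. Averaging over the teacher proves \eqref{eq:w}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

Since $AH_2(\phi)A^\top=H_2(u)+(I-G)/\sqrt2$, we have
\[
A\widehat CA^\top-\nu_1B=(M-\nu_1B)+\frac{I-G}{\sqrt2}\cdot\frac1n\sum_\mu y_\mu+(\widetilde C-M).
\]
The first term is bounded by Lemma~\ref{lem:signal}, proved in Appendix~\ref{app:signal}. The second has norm $\prec m/\sqrt d$ by Lemma~\ref{lem:size}.

For the third, let $X_1,\dots,X_n$ be i.i.d.\ real variables and $p\ge2$. Khintchine's inequality states that $\|\sum_\mu\xi_\mu a_\mu\|_{L^p}\le\sqrt p\,|a|$ for independent uniform signs $\xi_\mu$ and $a\in\R^n$. With symmetrization and Minkowski's inequality, it gives
\[
\Big\|\frac1n\sum_\mu X_\mu-\E X_1\Big\|_{L^p}
\le\frac{2\sqrt p}{n}\Big\|\Big(\sum_\mu X_\mu^2\Big)^{1/2}\Big\|_{L^p}
\le2\sqrt{\frac pn}\,\|X_1\|_{L^p}.
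\]
Apply this with the teacher fixed to $X_\mu=y_\mu H_2(u_\mu)_{ij}$, and average the $p$-th powers over the teacher. Since $X_1\prec1$, every entry of $\widetilde C-M$ is $\prec n^{-1/2}$, and so $\|\widetilde C-M\|_2\le\|\widetilde C-M\|_F\prec m/\sqrt n$. Adding the three bounds and multiplying by $\sqrt m$ gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

By Lemma~\ref{lem:signal}, it suffices to show that $\|\widetilde C-M\|_2\prec\sqrt{m/n}$. We use \citet[Theorem~A.1(2)]{CGT}: if $m\ge3$, $p\ge2\log m$, and $X_\mu$ are independent self-adjoint $m\times m$ matrices, each with the same law as its negative, then
\[
\Big(\E\Big\|\sum_\mu X_\mu\Big\|_2^p\Big)^{1/p}
\le\sqrt{ep}\,\Big\|\sum_\mu\E X_\mu^2\Big\|_2^{1/2}+2ep\,\Big(\E\max_\mu\|X_\mu\|_2^p\Big)^{1/p}.
\]
Let $Y=yH_2(u)$, and let $v$ be a top unit eigenvector of $\Ex Y^2$. Lemma~\ref{lem:size} gives
\[
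\|Y\|_2\prec m,\qquad \|\Ex Y^2\|_2=\Ex|Yv|^2=\tfrac12\,\Ex\big[y^2\,|w_0u-v|^2\big]\prec m.
\]
Take $p\ge\log d\ge2\log m$. With the teacher fixed, symmetrize and apply the inequality to $X_\mu=\xi_\mu Y_\mu/n$. Then take the $L^p$ norm over the teacher. Bounding the maximum by a sum costs a factor $n^{1/p}=O(1)$. Therefore $\|\widetilde C-M\|_2\prec\sqrt{m/n}+m/n$, and $n\gtrsim m$ concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}\label{app:signal}

Put $\eta=m/\sqrt d+1/m$. We show that $\|M-\nu_1B\|_2\prec\eta$, with a constant that depends on $g$ only through upper bounds on $|g(0)|$ and $\Lip(g)$. We may then assume that $g\in C^1$. Indeed, mollifications of $g$ converge uniformly and do not increase $\Lip(g)$. For fixed $d$ and teacher, their $M$ and $\nu_1$ converge too, and Fatou's lemma passes the moment bounds to the limit.

\paragraph{Stein's equation.}
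The function $h=g'-\nu_1$ is continuous, has Gaussian mean zero, and satisfies $\|h\|_\infty\le2\Lip(g)$. Set
\[
f(t)=e^{t^2/2}\int_{-\infty}^th(s)e^{-s^2/2}\,ds=-e^{t^2/2}\int_t^\infty h(s)e^{-s^2/2}\,ds .
\]
Then $f\in C^1$ and
\begin{equation}\label{eq:stein}
g'(t)=\nu_1+f'(t)-tf(t).
\end{equation}
Also $|f(t)|\le\|h\|_\infty\int_0^\infty e^{-|t|s-s^2/2}ds\le\|h\|_\infty\min(2,1/|t|)$. So both $f$ and $f'=h+tf$ are bounded by $4\Lip(g)$.

\paragraph{The working rule.}
Write $X\approx Y$ if $X-Y\prec\eta$. Let $S$ and $\Psi$ be as in Lemma~\ref{lem:ibp}, possibly depending on the teacher. The last term of \eqref{eq:ibp} is at most $\Ex\big[\|\Gamma-I\|_F\,(|\Psi|\,\|S\|_F+|Su|\,|\nabla\Psi|)\big]$ in absolute value. Hence
\begin{equation}\label{eq:rule}
\Ex\big[(u^\top Su-\Tr S)\,\Psi\big]\approx\Ex[Su\cdot\nabla\Psi]
\qquad\text{whenever}\qquad \|S\|_F,\ |Su|,\ \Psi,\ |\nabla\Psi|\prec1 .
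\end{equation}
Choose, measurably in the teacher, a unit eigenvector $v$ of $M-\nu_1B$ whose eigenvalue has the largest modulus, and define $w_0,w_1,w_2$ by \eqref{eq:w}. We must show that $v^\top Mv\approx\nu_1v^\top Bv$.

All gradients below are in $u$; in particular $\nabla Q=\sqrt2Bu$ and $\nabla w_j=B^jv$. In each step the conditions of \eqref{eq:rule} follow from Lemma~\ref{lem:size}, which also gives $|Bu|\prec1$ and $|B^2u|\prec m^{-1/2}$.

\paragraph{Step 1: $S=vv^\top$ and $\Psi=g(Q)$.}
Here $Su=w_0v$ and $\nabla\Psi=\sqrt2g'(Q)Bu$, and the left side of \eqref{eq:rule} is $\sqrt2\,v^\top Mv$. Thus
\begin{equation}\label{eq:s1}
v^\top Mv\approx\Ex[g'(Q)w_0w_1].
\end{equation}

\paragraph{Step 2: $S=B$ and $\Psi=f(Q)w_0w_1$.}
Now $u^\top Su-\Tr S=\sqrt2Q$ and $\nabla\Psi=\sqrt2f'(Q)w_0w_1\,Bu+f(Q)(w_1v+w_0Bv)$, so
\[
Su\cdot\nabla\Psi=\sqrt2f'(Q)\,|Bu|^2w_0w_1+f(Q)(w_1^2+w_0w_2).
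\]
The last term is $\prec1/m$ by \eqref{eq:w}. Thus
\begin{equation}\label{eq:s2}
\Ex[Qf(Q)w_0w_1]\approx\Ex\big[f'(Q)\,|Bu|^2w_0w_1\big].
\end{equation}

\paragraph{Step 3: $S=B^2$ and $\Psi=|Bu|^2-\|B\|_F^2$.}
Here $\Psi=u^\top Su-\Tr S$ and $\nabla\Psi=2B^2u$, so $\Ex\Psi^2\approx2\,\Ex|B^2u|^2\prec1/m$. Since $\|B\|_F^2-1\prec1/m$, it follows that
\begin{equation}\label{eq:s3}
\Ex\big(1-|Bu|^2\big)^2\prec\eta .
\end{equation}

\paragraph{Conclusion.}
Insert \eqref{eq:stein} into \eqref{eq:s1} and use \eqref{eq:s2}:
\[
v^\top Mv\approx\nu_1\Ex[w_0w_1]+\Ex\big[f'(Q)\,(1-|Bu|^2)\,w_0w_1\big].
\]
The first term is $\nu_1v^\top GBv\approx\nu_1v^\top Bv$, by Lemma~\ref{lem:size}. By \eqref{eq:s3} and \eqref{eq:w}, the second is at most
\[
\|f'\|_\infty\Big(\Ex\big(1-|Bu|^2\big)^2+\Ex[w_0^2w_1^2]\Big)\prec\eta
\]
in absolute value. Therefore $\|M-\nu_1B\|_2=|v^\top(M-\nu_1B)v|\prec\eta$. \qed

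\end{document}
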